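# The Optimal Sensitivity of Local Training in Differentially Private Federated Learning Is Θ(√(log m)/m)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noising before model aggregation federated learning (NbAFL), a client with $m$ records perturbs its trained model in proportion to the sensitivity of training. Wei et al. take this sensitivity to be of order $1/m$, and analyze smooth convex losses satisfying the Polyak–Łojasiewicz (PL) condition. In this paper, we determine the smallest sensitivity that any accurate training rule can have on such losses. We establish three results: 1) Order $1/m$ is unattainable. There is a loss with condition number 12 on which every rule returning a minimizer, deterministic or randomized, has sensitivity $\Omega(\sqrt{\log m}/m)$. 2) This order is attained for every loss in the class, in every dimension, at any fixed condition number. For relative accuracy $\alpha$, the optimal order is $\sqrt{\log\min\{m,1/\alpha\}}/m$. 3) With one aggregation, adding isotropic Gaussian noise to trained models can increase the excess loss by a logarithmic factor over another one-round protocol, however the models are trained.

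## I. Introduction

Federated learning (FL) keeps records at the clients, but the uploaded models can still disclose them. A standard protection is differential privacy (DP) [2], obtained by adding noise proportional to the largest change that one record can cause in the model. In NbAFL [1], this sensitivity is set to $2C/m$, where $C$ is a clipping threshold and $m$ is the local dataset size. Every noise scale and convergence bound in [1] inherits this value.

The value is derived in [1, Eqs. (4)–(5)] by identifying the minimizer of an average loss with the average of the individual minimizers. This identity fails in general: the sum of $(w-1)^2$ and $3w^2$ is minimized at $1/4$. For strongly convex losses the order $1/m$ nevertheless survives [3], [4]. However, [1] assumes only convexity and the PL condition, which allow many minimizers. The *set* of minimizers then moves by $O(1/m)$ when a record changes, but a client has to upload a *point*. It is natural to ask whether a careful choice of that point restores the order $1/m$.

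Existing upper bounds do not settle this question. The work in [5] handles convex losses by regularization, which biases the model. The analysis in [6], combined with linear convergence, gives $O(\log m/m)$. The work in [7] studies the stability of the whole solution set. The work in [8] assumes that the minimizer chosen for one dataset is the projection of the one chosen for an adjacent dataset, which would give order $1/m$. It poses the design of such minimizers as an open problem.

As for lower bounds, the work in [9] treats particular gradient methods on nonsmooth losses. The work in [10] exhibits one unstable choice of minimizer for a nonconvex PL loss. Bounds for all algorithms follow from statistical minimax rates [11], but under the PL condition these rates are only of order $1/m$. In convex geometry, there is no dimension-free Lipschitz choice of a point from *all* convex bodies [12]. The solution sets of a PL loss form a much more restricted family, as the $O(\log m/m)$ bound shows.

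In this paper, we show that the optimal order is $\sqrt{\log m}/m$. To our knowledge, this gives both the first algorithm-independent lower bound above $1/m$ and the first dimension-free upper bound below $\log m/m$ for this class. In particular, minimizers of the kind sought in [8] need not exist even for convex losses, and even if their distance bound is relaxed by any constant factor.

The lower bound uses a family of polytopes built from parities at $\log m$ scales. The upper bound borrows the duality and Markov chain averaging of Ball [13], the forward–backward martingale argument of [14], and averaging over subsamples [15]. The new points are that solution sets move diffusively over short times, and that subsampling makes short times sufficient at every scale.

Section II fixes the model. Section III gives the lower bound and Section IV the matching trainer. Section V derives the consequences for noising before aggregation, and Section VI concludes. Table I lists the notation.

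**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $m,\ N,\ d$ | Records per client, number of clients, model dimension |
| $F_D,\ F_D^*,\ S_D$ | Loss on dataset $D$, its minimum, its set of minimizers |
| $\beta,\ \rho,\ l$ | Gradient bound, smoothness constant, PL constant |
| $\kappa=\rho/l$ | Condition number |
| $G=\beta^2/(2l)$ | Bound on the initial excess loss |
| $\Delta(A)$ | Sensitivity of the trainer $A$ |
| $H(D,D')$ | Hausdorff distance between $S_D$ and $S_{D'}$ |

## II. Preliminaries

### A. Local Training

Records belong to a finite set $\mathcal Z$ of arbitrary size. A dataset $D=(z_1,\dots,z_n)$ has loss $F_D(w)=\frac1n\sum_i f(w,z_i)$, where $w\in\mathbb R^d$. Two datasets of equal size are *adjacent* if they differ in one position. All norms are Euclidean.

**Assumption 1.** For constants $\beta>0$ and $\rho\ge l>0$:

1. each $f(\cdot,z)$ is convex and has a $\rho$-Lipschitz gradient;
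2. for every nonempty dataset $D$, the loss $F_D$ attains its minimum and satisfies $F_D(w)-F_D^*\le\|\nabla F_D(w)\|^2/(2l)$ for all $w$;
3. $\|\nabla f(0,z)\|\le\beta$ and $\|\nabla f(w,z)-\nabla f(w,z')\|\le2\beta$ for all $w,z,z'$.

Condition 3 consists of two consequences of the $\beta$-Lipschitz assumption in [1]. That assumption cannot be imposed on all of $\mathbb R^d$, because a convex, Lipschitz, globally PL function is bounded and hence constant. Our hard loss is also Lipschitz on a clipping ball containing all its minimizers.

The PL condition implies quadratic growth and an error bound [16]:
$$\frac l2\operatorname{dist}(w,S_D)^2\le F_D(w)-F_D^*,\qquad \operatorname{dist}(w,S_D)\le\frac{\|\nabla F_D(w)\|}{l}.\tag{1}$$
Hence, for adjacent datasets of size $n$,
$$H(D,D')\le\frac{2\beta}{ln},\qquad \operatorname{dist}(0,S_D)\le\frac\beta l.\tag{2}$$

**Definition 1.** A *trainer* is any map $A:\mathcal Z^m\to\mathbb R^d$, possibly depending on a random seed, with integrable output. It is *$\alpha$-accurate* if $\mathbb E F_D(A(D))-F_D^*\le\alpha G$ for every $D$, and *exact* if $\alpha=0$. Its sensitivity is
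$$\Delta(A)=\max_{D,D'\text{ adjacent}}\mathbb E\|A(D)-A(D')\|,$$
where both runs use the same seed.

A trainer may know the loss and use unlimited computation. The definition therefore includes clipping, regularization, early stopping and every tie-breaking rule.

### B. Threat Model and Differential Privacy

An adversary observes a client's upload $\mathcal M(D)$. The upload is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all adjacent $D,D'$ and all events $E$. For deterministic $A$ and $\epsilon,\delta\in(0,1)$, the upload $A(D)+\mathcal N(0,\sigma^2I)$ has this property when [2]
$$\sigma\ge c\,\Delta(A)/\epsilon,\qquad c=\sqrt{2\ln(1.25/\delta)}.\tag{3}$$
This is the calibration used in [1] for one exposure.

## III. A Lower Bound for Every Trainer

In this section, we first construct convex sets that move slowly although every choice of points from them moves quickly. We then realize them as the solution sets of one loss.

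### A. The Parity Polytopes

Let $M=2^J$. For $j=0,\dots,J$, partition $\{1,\dots,M\}$ into $2^j$ consecutive blocks of equal size. For $v\in\{\pm1\}^M$, let $\chi_j(v)\in\{\pm1\}^{2^j}$ list the products of the entries of $v$ over these blocks. Flipping one entry of $v$ flips exactly one entry of each $\chi_j(v)$.

For $y\in\mathbb R^M$, define
$$K_j(y)=\Big\{x\in[-1,1]^{2^j}:\ \langle x,\chi_j(v)\rangle+4\|y-v\|^2\ge2^{j-1}\ \text{ for all }v\in\{\pm1\}^M\Big\},\tag{4}$$
and let $K(y)=K_0(y)\times\dots\times K_J(y)\subset\mathbb R^{2M-1}$.

**Lemma 1 (The sets move slowly).** Each $K(y)$ is nonempty, compact and convex. The Hausdorff distance between $K(y)$ and $K(y')$ is at most $100\|y-y'\|$.

*Proof:* See Appendix A.

**Lemma 2 (Every choice moves quickly).** Let $v\in\{\pm1\}^M$ and $i\in\{1,\dots,M\}$ be independent and uniform, and let $v^i$ be $v$ with entry $i$ flipped. If $x:\{\pm1\}^M\to\mathbb R^{2M-1}$ satisfies $\mathbb E\operatorname{dist}(x(v),K(v))\le1/6$, then
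$$\mathbb E\|x(v)-x(v^i)\|\ge\tfrac12\sqrt{J+1}.$$

*Proof:* See Appendix B.

The two lemmas are compatible for the following reason. After one flip, a point of $K_j$ can be repaired by a small change in all of its coordinates, at cost $O(2^{-j/2})$. These costs are square-summable over $j$. A point chosen as a function of $v$ alone must remain correlated with each $\chi_j(v)$, and this costs a constant at every level.

### B. Realization by a Convex Loss

Let $\mathbb B$ be the closed unit ball of $\mathbb R^M$. Fix $0<a\le1/M$, and put $\widetilde K(\theta)=\frac a{100}K(\theta/a)$. Write the model as $w=(u,x)\in\mathbb R^M\times\mathbb R^{2M-1}$.

**Lemma 3 (Realization).** There is a convex function $\Psi$ with 1-Lipschitz gradient and $\nabla\Psi(0)=0$ such that the following holds for every $\theta\in\mathbb B$. The function $F_\theta(w)=\Psi(w)-\langle\theta,u\rangle$ has solution set $S_\theta=\{2\theta\}\times\widetilde K(\theta)$, and
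$$\tfrac16\operatorname{dist}(w,S_\theta)^2\le F_\theta(w)-F_\theta^*\le6\|\nabla F_\theta(w)\|^2.\tag{5}$$

*Proof:* See Appendix C.

**Theorem 1 (Sensitivity lower bound).** Let $\beta,l>0$ and $M=2^J\le m$. There is a loss in dimension $d=3M-1$, satisfying Assumption 1 with $\rho=12l$, on which every $\alpha$-accurate trainer with $\alpha\le(7200M)^{-2}$ has
$$\Delta(A)\ge\frac{\beta\sqrt{J+1}}{2400\,l\,m}.\tag{6}$$
All minimizers of all datasets lie in the ball of radius $C=\beta/(4l)$, and every $f(\cdot,z)$ is $4\beta$-Lipschitz on that ball.

*Proof:* See Appendix D.

**Remark 1.** Taking $M>m/2$, every exact trainer has $\Delta(A)\ge C\sqrt{\log_2m}/(600m)$. Thus no constant can replace the 2 in $2C/m$, even at a fixed condition number. We have not optimized the numerical constants.

**Remark 2.** Take $a=1/M$ and form the product of the maps $\widetilde K$ over all $J$. Their radii are square-summable, so the result is a 1-Lipschitz map from $\ell_2$ to the compact convex subsets of $\ell_2$. By Lemma 2, it has no Lipschitz selection. The obstruction of [12] therefore persists when the sets are parameterized by a Hilbert space.

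## IV. A Trainer with Matching Sensitivity

In this section, we rescale the model and the loss so that $\beta=l=1$ and $\rho=\kappa$. For a deterministic map $X:\mathcal Z^n\to\mathbb R^d$, define its error as
$$e(X)=\max_D\operatorname{dist}(X(D),S_D).$$

By (2), changing $t$ records moves the solution set by $O(t/n)$. The next lemma improves this to $O(\sqrt t/n)$ along any reversible random walk, as long as $t=O(n/\kappa)$.

**Lemma 4 (Diffusion of solution sets).** Let $D^0,D^1,\dots$ be a stationary reversible Markov chain on $\mathcal Z^n$ whose consecutive states are equal or adjacent. Then
$$\mathbb E\,H(D^0,D^t)^2\le\frac{144\,t}{n^2}\Big(1+\frac{16\kappa t}{n}\Big).$$

*Proof:* See Appendix E.

This lets us reduce the error of a trainer at a cost that is additive in the *squared* sensitivity.

**Lemma 5 (Refinement).** For every $X:\mathcal Z^n\to\mathbb R^d$ and every real $\tau\in[1,n]$, there is a map $X'=\mathrm{Refine}(X,\tau)$ with
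$$e(X')\le\frac{120\sqrt{\kappa\tau}}n,\qquad \Delta(X')^2\le\Delta(X)^2+\frac{4e(X)^2}{\tau}.\tag{7}$$

*Proof:* See Appendix F.

Since $\tau\le n$, refinement is cheap only when the error is already of order $n^{-1/2}$. We handle the coarser scales on smaller datasets.

**Lemma 6 (Subsampling).** Let $n<n'$ and $X:\mathcal Z^n\to\mathbb R^d$. For $D\in\mathcal Z^{n'}$, let $\overline X(D)$ be the average of $X(D_I)$ over all subsequences $D_I$ of length $n$. Then
$$n'\Delta(\overline X)\le n\Delta(X),\qquad e(\overline X)\le e(X)+2/\sqrt n.$$

*Proof:* See Appendix G.

**Algorithm 1: Construction of an exact trainer**

1. Obtain sizes $1=n_0<n_1<\dots<n_k=m$ from the rule $n_{j-1}=\lceil n_j/2\rceil$. Set $X\equiv0$ on $\mathcal Z^1$.
2. For $j=1,\dots,k$, form $\overline X$ on $\mathcal Z^{n_j}$ and set $X\leftarrow\mathrm{Refine}(\overline X,n_j)$.
3. For $\tau=m/2,m/4,\dots$, while $\tau\ge1$, set $X\leftarrow\mathrm{Refine}(X,\tau)$.
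4. Let $A(D)$ be the projection of $X(D)$ onto $S_D$.

The construction depends only on the loss and uses no private data. Each refinement is a finite convex feasibility problem of exponential size, so we make no claim of efficiency.

We now return to general $\beta$ and $l$. Write $\Lambda=1+\ln\min\{m,1/\alpha\}$, with $1/0=\infty$. The constants $c_1,c_2,c_3$ below are positive and absolute.

**Theorem 2 (Sensitivity upper bound).** For every loss satisfying Assumption 1, every $m$ and every $\alpha\in[0,1]$, there is a deterministic $\alpha$-accurate trainer with
$$\Delta(A)\le c_2\,\frac{\beta}{lm}\min\big\{\Lambda,\sqrt{\kappa\Lambda}\big\}.$$

*Proof:* See Appendix H.

**Corollary 1 (Optimal sensitivity).** Let $\Delta^*$ be the least sensitivity of an $\alpha$-accurate trainer, in the worst case over all dimensions and all losses satisfying Assumption 1. For $\kappa\ge12$ and $0\le\alpha\le10^{-8}$,
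$$c_1\frac{\beta\sqrt\Lambda}{lm}\le\Delta^*\le c_2\frac{\beta\sqrt{\kappa\Lambda}}{lm}.$$

*Proof:* Apply Theorem 1 with the largest power of two $M\le\min\{m,(7200\sqrt\alpha)^{-1}\}$. Then $J+1\ge\max\{1,\frac12\log_2\min\{m,1/\alpha\}-13\}$, which is at least a constant times $\Lambda$. The upper bound is Theorem 2. ∎

## V. Consequences for Noising before Aggregation

Suppose that a client uses any deterministic exact trainer on the loss of Remark 1, and adds noise of scale $\sigma=2cC/(m\epsilon)$. Then $\Delta(A)/\sigma\to\infty$ as $m\to\infty$. The uploads for some adjacent pair therefore have total variation distance tending to one. Hence they are not $(\epsilon',\delta')$-DP for any fixed $\epsilon'$ and $\delta'<1$, once $m$ is large.

A client could instead calibrate correctly, and train less accurately in order to add less noise. The next theorem shows that this does not remove the logarithmic cost. Let each of $N$ clients hold $m$ records, let $F$ be the average of their losses, and put $\Gamma=Nm^2\epsilon^2/c^2$.

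**Theorem 3 (Cost of perturbing trained models).** Take the loss of Theorem 1 with $M^4\le\Gamma$.

1. Suppose that the clients use an arbitrary common deterministic trainer and add independent noise satisfying (3). Then, for some datasets, the average $\widetilde w$ of the uploads satisfies
$$\mathbb E F(\widetilde w)-F^*\ge c_3\,G\,\frac{d\ln d}{\Gamma}.$$
2. Another one-round protocol with $(\epsilon,\delta)$-DP uploads has expected excess loss at most $2Gd/\Gamma$ on all datasets.

*Proof:* See Appendix I.

**Remark 3.** For fixed $N,\epsilon,\delta$, we may take $d$ of order $\sqrt m$. The ratio of the two errors is then $\Omega(\log m)$.

**Remark 4.** Our bounds concern the training map whose sensitivity is asserted in [1, Eqs. (4)–(5)], and its approximations. A single proximal step with parameter $\mu$, as in the algorithm of [1], has sensitivity at most $2\beta/(\mu m)$, but it makes only limited progress. We do not claim a lower bound for protocols that add noise between many such steps.

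## VI. Conclusions

For smooth convex PL losses with a fixed condition number $\kappa\ge12$, we have shown that the optimal sensitivity of exact local training is $\Theta(\beta\sqrt{\log m}/(lm))$. We have also determined its dependence on the training accuracy. The order $1/m$ used in NbAFL cannot be recovered by any choice of trainer, while the order $\log m/m$ from the standard iterative analysis can always be improved. Two questions remain open: whether the factor $\sqrt\kappa$ in Corollary 1 is necessary, and whether an efficient trainer attains the optimal order.

## Appendix A: Proof of Lemma 1

Compactness and convexity are clear from (4). Fix $y\ne y'$ and put $h=\|y-y'\|$. Let $v_0$ be a vector of signs of $y'$, and put $r=\|y'-v_0\|$, which is the distance from $y'$ to $\{\pm1\}^M$. Fix a level $j$, and write $t=2^j$ and $\chi=\chi_j$.

Each coordinate in which $v$ differs from $v_0$ contributes at least 1 to $\|y'-v\|^2$. Therefore, for all $x\in[-1,1]^t$,
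$$\langle x,\chi(v)\rangle+4\|y'-v\|^2\ge\langle x,\chi(v_0)\rangle+2\|y'-v\|^2.\tag{8}$$
This has two consequences.

- The point $\chi(v_0)$ satisfies every constraint of $K_j(y')$ with slack at least $t/2$. In particular, $K_j(y')$ is nonempty.
- Every constraint with $\|y'-v\|^2>2r^2$ follows from the constraint for $v_0$.

It thus suffices to check the constraints with $\|y'-v\|\le\sqrt2\,r$. A point $x\in K_j(y)$ violates each of these by at most
$$4(2\sqrt2\,rh+h^2)\le\xi:=16h\max\{r,h\}.$$
With $\lambda=\min\{1,2\xi/t\}$, the point $(1-\lambda)x+\lambda\chi(v_0)$ therefore lies in $K_j(y')$. Since $\|x-\chi(v_0)\|^2\le4t$,
$$\operatorname{dist}(x,K_j(y'))^2\le\min\{4t,\ 16\xi^2/t\}.\tag{9}$$
Moreover, if $t\le r^2$, then $K_j(y')$ is the whole cube and this distance is zero.

We now sum over the levels, where $t$ runs through powers of two. If $h\le r$, the sum is at most
$$\sum_{t>r^2}16\xi^2/t\le32\xi^2/r^2=8192h^2.$$
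If $h>r$, splitting (9) at $t=2\xi$ bounds the sum by $32\xi=512h^2$. In both cases every point of $K(y)$ is within $100h$ of $K(y')$. Exchanging $y$ and $y'$ finishes the proof. ∎

## Appendix B: Proof of Lemma 2

Define $b(v,i)\in\mathbb R^{2M-1}$ as follows. At each level $j$, keep the entry of $\chi_j(v)$ whose block contains $i$, and set the other entries to zero. Then
$$\|b(v,i)\|=\sqrt{J+1},\qquad b(v^i,i)=-b(v,i).$$
The average of $b(v,i)$ over $i$ is $\bar b(v)=(2^{-j}\chi_j(v))_{j=0}^J$, which has norm at most $\sqrt2$.

By the constraint indexed by $v$ in (4), every $x\in K(v)$ satisfies $\langle x,\bar b(v)\rangle\ge(J+1)/2$. Since $(v^i,i)$ and $(v,i)$ have the same law,
$$
\begin{aligned}
\sqrt{J+1}\ \mathbb E\|x(v)-x(v^i)\|
&\ge\mathbb E\langle x(v)-x(v^i),b(v,i)\rangle\\
&=2\,\mathbb E\langle x(v),\bar b(v)\rangle\\
&\ge J+1-2\sqrt2\ \mathbb E\operatorname{dist}(x(v),K(v))\\
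&\ge(J+1)/2.\qquad\blacksquare
\end{aligned}
$$

## Appendix C: Proof of Lemma 3

Define the compact convex set
$$\mathcal C=\operatorname{conv}\{(\theta',x',\|\theta'\|^2):\ \theta'\in\mathbb B,\ x'\in\widetilde K(\theta')\},$$
and let
$$\Psi(u,x)=\min_{(p,q,s)\in\mathcal C}\tfrac12\big(s+\|u-p\|^2+\|x-q\|^2\big).$$
This is the Moreau envelope of the closed convex function $(p,q)\mapsto\min\{s/2:(p,q,s)\in\mathcal C\}$. Hence it is convex and has a 1-Lipschitz gradient.

Fix $\theta\in\mathbb B$, and put $\omega=s-2\langle\theta,p\rangle+\|\theta\|^2$. Expanding the squares gives
$$F_\theta(u,x)+\|\theta\|^2=\min_{(p,q,s)\in\mathcal C}\tfrac12\big(\omega+\|u-p-\theta\|^2+\|x-q\|^2\big).\tag{10}$$
At a generating point of $\mathcal C$ we have $\omega=\|\theta'-\theta\|^2$. Since $\widetilde K$ is 1-Lipschitz by Lemma 1, such a point satisfies
$$\|p-\theta\|^2\le\omega,\qquad\operatorname{dist}(q,\widetilde K(\theta))^2\le\omega.\tag{11}$$
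The left sides are convex in $(p,q,s)$ and $\omega$ is affine, so (11) holds throughout $\mathcal C$.

The right side of (10) is thus nonnegative. It vanishes on $S_\theta=\{2\theta\}\times\widetilde K(\theta)$, by the choice $(p,q,s)=(\theta,x,\|\theta\|^2)$. For general $w$, take a minimizer in (10), and put $r_1=\|u-p-\theta\|$ and $r_2=\|x-q\|$. By (11),
$$\operatorname{dist}(w,S_\theta)^2\le(\sqrt\omega+r_1)^2+(\sqrt\omega+r_2)^2\le3(\omega+r_1^2+r_2^2)=6\big(F_\theta(w)-F_\theta^*\big).$$
This identifies the solution set and proves the first inequality in (5). The second follows from the first, because convexity gives $F_\theta(w)-F_\theta^*\le\|\nabla F_\theta(w)\|\operatorname{dist}(w,S_\theta)$.

Finally, $0\in K(0)$ by (4). So $0$ minimizes $F_0=\Psi$, and $\nabla\Psi(0)=0$. ∎

## Appendix D: Proof of Theorem 1

Put $k=\lfloor m/M\rfloor$ and $a=k/m$, so that $1/(2M)\le a\le1/M$. Let $\mathcal Z=\{0,\pm e_1,\dots,\pm e_M\}$, where the $e_i$ are the coordinate vectors of $\mathbb R^M$. Define
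$$f(w,z)=\Psi(w)-\langle z,u\rangle.\tag{12}$$
A dataset of any size has a mean $\theta\in\mathbb B$, and its loss is $F_\theta$. By Lemma 3, Assumption 1 holds with $\beta=\rho=1$ and $l=1/12$, so $G=6$. All minimizers have norm at most 3, and $\|\nabla f\|\le4$ on the ball of radius 3.

Let $A$ be $\alpha$-accurate. By Jensen's inequality, replacing $A$ by its mean over the seed increases neither its excess loss nor its sensitivity. We may therefore assume that $A$ is deterministic. By (5), $\operatorname{dist}(A(D),S_D)\le6\sqrt\alpha$ for all $D$.

For $v\in\{\pm1\}^M$, let $D_v$ consist of $k$ copies of $v_ie_i$ for each $i$, followed by zeros. Its mean is $av$. Let $x(v)$ be $100/a$ times the second component of $A(D_v)$. Then
$$\operatorname{dist}(x(v),K(v))\le200M\cdot6\sqrt\alpha\le1/6.$$
The datasets $D_v$ and $D_{v^i}$ differ in $k$ positions. Lemma 2 therefore yields
$$k\,\Delta(A)\ge\mathbb E\|A(D_v)-A(D_{v^i})\|\ge\frac a{200}\sqrt{J+1},$$
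that is,
$$\Delta(A)\ge\frac{\sqrt{J+1}}{200m}.\tag{13}$$

For general $\beta$ and $l$, use the loss $\frac{\beta^2}{12l}f(12lw/\beta,z)$. This multiplies distances by $\beta/(12l)$ and gradients by $\beta$, and leaves $\alpha$ unchanged. All the claims follow. ∎

## Appendix E: Proof of Lemma 4

*Step 1: Individual gradients are nearly constant on solution sets.* Suppose first that $z$ occurs in $D$. On a segment $[w,w']\subset S_D$, the function $F_D$ is constant, so each of its convex summands is affine. Convexity and smoothness then give
$$\frac{\|\nabla f(w',z)-\nabla f(w,z)\|^2}{2\kappa}\le f(w',z)-f(w,z)-\langle\nabla f(w,z),w'-w\rangle=0.$$
Thus $\nabla f(\cdot,z)$ is constant on $S_D$.

Every dataset is equal or adjacent to one containing $z$. By (2), $\nabla f(\cdot,z)$ therefore varies by at most $4\kappa/n$ on any $S_D$. Consequently, for all $D,D'\in\mathcal Z^n$, $w\in S_D$, $w'\in S_{D'}$ and $z\in\mathcal Z$,
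$$\|\nabla f(w,z)-\nabla f(w',z)\|\le\kappa\big(H(D,D')+4/n\big).\tag{14}$$

*Step 2: Two martingales.* Write $F_s=F_{D^s}$, and define the function $b_D=\mathbb E[F_1-F_0\mid D^0=D]$. Put
$$U=\sum_{s=0}^{t-1}(F_{s+1}-F_s-b_{D^s}),\qquad V=\sum_{s=1}^{t}(F_{s-1}-F_s-b_{D^s}).$$
Then
$$2(F_t-F_0)=U-V+b_{D^0}-b_{D^t}.\tag{15}$$
The gradients of $F_{s+1}-F_s$ and of $b_D$ have norm at most $2/n$ everywhere.

Let $w_0$ and $w_t$ be the minimum-norm points of $S_{D^0}$ and $S_{D^t}$. The vector $\nabla U(w_0)$ is a sum of martingale differences. By reversibility, so is $\nabla V(w_t)$, in reversed time. Hence
$$\mathbb E\|\nabla U(w_0)\|^2\le4t/n^2,\qquad\mathbb E\|\nabla V(w_t)\|^2\le4t/n^2.\tag{16}$$

*Step 3: Short times.* Write $H=H(D^0,D^t)$, which is finite by (2). By (1),
$$H\le\sup\{\|\nabla(F_t-F_0)(w)\|:\ w\in S_{D^0}\cup S_{D^t}\}.$$
Each of $U$ and $V$ is a linear combination of the functions $f(\cdot,z)$, with coefficients of total absolute value at most $4t/n$. Thus (14) and (15) imply
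$$2H\le\|\nabla U(w_0)\|+\|\nabla V(w_t)\|+\frac4n+\frac{8\kappa t}n\Big(H+\frac4n\Big).$$
For $1\le t\le n/(8\kappa)$, we absorb the term in $H$ into the left side and use (16):
$$(\mathbb EH^2)^{1/2}\le(4\sqrt t+8)/n\le12\sqrt t/n.\tag{17}$$
By (2), this also holds for $t=1$. So it holds for all $t\le t_0:=\max\{1,\lfloor n/(8\kappa)\rfloor\}$, and $t_0\ge n/(16\kappa)$.

*Step 4: All times.* Split $[0,t]$ into $q=\lceil t/t_0\rceil\le1+16\kappa t/n$ intervals of integer length at most $t_0$. The triangle inequality, stationarity, (17) and the Cauchy–Schwarz inequality give $(\mathbb EH^2)^{1/2}\le12\sqrt{qt}/n$. ∎

## Appendix F: Proof of Lemma 5

Let $W(D)$ be the projection of $X(D)$ onto $S_D$. We look for $X'$ in the compact convex set $\mathcal Y$ of maps from $\mathcal Z^n$ to $\operatorname{conv}\{W(D):D\in\mathcal Z^n\}$.

After squaring, (7) is a finite system of continuous convex constraints, one for each dataset and one for each adjacent pair. By the minimax theorem, it is feasible in $\mathcal Y$ if every convex combination of the constraints is feasible there. So fix a law $\pi$ on datasets and a symmetric law $\nu$ on adjacent pairs. It suffices to find $Y\in\mathcal Y$ with
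$$\mathbb E_\pi\operatorname{dist}(Y(D),S_D)^2\le\frac{120^2\kappa\tau}{n^2},\qquad
\mathbb E_\nu\|Y(D)-Y(D')\|^2\le\Delta(X)^2+\frac{4e(X)^2}\tau.\tag{18}$$

Draw $(D^0,D^1)$ from $\nu$ with probability $1/2$. Otherwise draw $D^0$ from $\pi$ and set $D^1=D^0$. This symmetric law defines a stationary reversible chain, with transition operator $Q$ and stationary law $\pi'\ge\pi/2$. In $L^2(\pi';\mathbb R^d)$, put
$$\mathcal E(Y)=2\langle Y,(I-Q)Y\rangle=\tfrac12\mathbb E_\nu\|Y(D)-Y(D')\|^2.$$
The minimizer of $\mathcal E(Y)+\frac2\tau\|Y-W\|^2$ is
$$Y=\big(I+\tau(I-Q)\big)^{-1}W=\frac1{1+\tau}\sum_{t\ge0}\Big(\frac\tau{1+\tau}\Big)^tQ^tW.$$
Set $Y=W$ outside the support of $\pi'$, so that $Y\in\mathcal Y$. Comparing the minimizer with $X$ gives $\mathcal E(Y)\le\mathcal E(X)+2e(X)^2/\tau$. This implies the second inequality in (18).

For the first, note that $Y(D)=\mathbb E[W(D^T)\mid D^0=D]$, where $T$ is an independent geometric variable with
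$$\mathbb ET=\tau,\qquad \mathbb ET^2=\tau+2\tau^2\le3\tau n.$$
Squared distance to a convex set is convex. Hence Jensen's inequality and Lemma 4 give
$$\mathbb E_\pi\operatorname{dist}(Y(D),S_D)^2\le2\,\mathbb EH(D^0,D^T)^2\le\frac{288\,\tau(1+48\kappa)}{n^2}\le\frac{120^2\kappa\tau}{n^2}.\qquad\blacksquare$$

## Appendix G: Proof of Lemma 6

A uniform index set $I$ of size $n$ contains a given position with probability $n/n'$. This proves the sensitivity bound.

For the error, we use the replace-one argument of [3]. Fix $D$, write $F_I=F_{D_I}$, and let $w_I$ be the projection of $X(D_I)$ onto $S_{D_I}$. Form $I'$ by exchanging a uniform element of $I$ for a uniform element outside $I$. Then $I'$ is also uniform, and $\|\nabla F_{I'}(w_I)\|\le2/n$. The PL condition gives
$$\mathbb E[F_{I'}(w_I)-F_I(w_I)]=\mathbb E[F_{I'}(w_I)-F_{I'}^*]\le2/n^2.$$
Direct averaging shows that
$$F_D-F_I=\frac{n(n'-n)}{n'}\,\mathbb E[F_{I'}-F_I\mid I].$$
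Also $\mathbb EF_I^*\le F_D^*$, because $\mathbb EF_I=F_D$. Combining these facts,
$$\mathbb EF_D(w_I)-F_D^*\le\mathbb E[F_D(w_I)-F_I(w_I)]\le2/n.$$
By (1), $\mathbb E\operatorname{dist}(w_I,S_D)\le2/\sqrt n$. The claim follows from $\|X(D_I)-w_I\|\le e(X)$ and the convexity of $S_D$. ∎

## Appendix H: Proof of Theorem 2

We take $\beta=l=1$, so that $G=1/2$. All implicit constants are absolute.

*Case 1: $\Lambda\le\kappa$.* We use the standard nonexpansiveness argument, as in [6]. Consider the proximal step
$$x^+=\arg\min_w\big\{F_D(w)+\tfrac12\|w-x\|^2\big\}.$$
It is nonexpansive in $x$, and changing one record moves its output by at most $2/m$. Each step therefore adds at most $2/m$ to the sensitivity.

Let $r$ and $r_+$ be the distances from $x$ and $x^+$ to $S_D$. Comparing $x^+$ with the projection of $x$ onto $S_D$, strong convexity of the proximal objective gives
$$r^2\ge2\big(F_D(x^+)-F_D^*\big)+(r-r_+)^2+r_+^2.$$
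Together with (1), this yields
$$F_D(x^+)-F_D^*\le r^2/2,\qquad r_+\le2r/3.\tag{19}$$
Start from zero, where $r\le1$. After $O(\Lambda)$ steps, (19) guarantees either accuracy $\alpha$ or error at most $1/m$. In the latter case, projecting onto $S_D$ gives an exact trainer and adds at most $2/m$ to the sensitivity. Thus $\Delta(A)=O(\Lambda/m)$.

*Case 2: $\Lambda>\kappa$.* We first analyze Algorithm 1. We claim that $e(X)\le120\sqrt{\kappa/n_j}$ after stage $j$ of Step 2. This holds for $j=0$ by (2), and for $j\ge1$ by Lemma 5.

Since $n_{j-1}\ge n_j/2$, Lemma 6 shows that the input to the $j$-th refinement has error at most $173\sqrt{\kappa/n_j}$. By Lemmas 5 and 6, each stage increases $(n_j\Delta(X))^2$ by at most $4\cdot173^2\kappa$. Running Steps 1–2 with any target size $n$ therefore gives a map $X_n$ with
$$e(X_n)\le120\sqrt{\kappa/n},\qquad\big(n\Delta(X_n)\big)^2=O(\kappa\ln(2n)).\tag{20}$$

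In Step 3, the refinement with parameter $\tau$ receives a map with error at most $120\sqrt{2\kappa\tau}/m$. It thus increases $(m\Delta(X))^2$ by at most $8\cdot120^2\kappa$. There are at most $\log_2m$ such refinements, and the final error is at most $170\sqrt\kappa/m$. Step 4 adds at most twice this error to the sensitivity. Hence Algorithm 1 gives an exact trainer with
$$\Delta(A)=O\big(\sqrt{\kappa\ln(2m)}/m\big).\tag{21}$$

Now put $n=\lceil122^2\kappa/\alpha\rceil$, with $n=\infty$ if $\alpha=0$. Recall that $\ln\kappa<\Lambda$ in this case.

- If $n\ge m$, then $\ln(2m)=O(\Lambda)$, and (21) suffices.
- If $n<m$, then $\ln(2n)=O(\Lambda)$. Apply Lemma 6 to $X_n$ with $n'=m$. By (20), the resulting map has sensitivity $O(\sqrt{\kappa\Lambda}/m)$ and error at most $122\sqrt{\kappa/n}\le\sqrt\alpha$. By (19), one proximal step makes it $\alpha$-accurate and adds at most $2/m$ to its sensitivity. ∎

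## Appendix I: Proof of Theorem 3

We work with the loss (12), for which $G=6$.

*Part 1.* Give all clients the same dataset $D$. Then $\widetilde w=A(D)+\mathcal N(0,\sigma^2I/N)$. Let $R$ be the largest expected excess loss over $D$. By Jensen's inequality, $A$ is $(R/6)$-accurate.

If $R/6>(7200M)^{-2}$, then $M^4\le\Gamma$ and $J+1\le M$ give
$$R\ge\frac6{7200^2}\cdot\frac{M(J+1)}\Gamma.$$
Otherwise (13) applies. Every minimizer has first component $2\theta$, so (5) and (3) give
$$R\ge\frac{M\sigma^2}{6N}\ge\frac{M(J+1)}{6\cdot200^2\,\Gamma}.$$
In both cases the claim follows from $d\le3M$ and $\ln d\le2(J+1)$.

*Part 2.* Each client uploads the mean of its records, which has sensitivity $2/m$, with Gaussian noise of scale $2c/(m\epsilon)$. The server averages the uploads and projects the result onto $\mathbb B$, obtaining $\hat\theta$. If $\theta$ is the mean of all records, then $F=F_\theta$ and $\mathbb E\|\hat\theta-\theta\|^2\le4M/\Gamma$.

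The server returns the minimum-norm point $\hat w$ of $S_{\hat\theta}$. Since $\|\nabla F_\theta(\hat w)\|=\|\hat\theta-\theta\|$, inequality (5) bounds the expected excess loss by $24M/\Gamma\le2Gd/\Gamma$. ∎
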